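\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\G{\mathbb{G}}
\def\R{\mathbb{R}}
\def\Y{\mathbf{Y}}
\def\dist{\mathrm{dist}}
\def\av{\mathrm{av}}
\def\op{\mathrm{op}}
\def\HS{\mathrm{HS}}

\begin{document}

\title[Hidden chains under unknown martingale noise]{Estimation of the transition density of a typical smooth hidden Markov chain under unknown martingale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where $(X_i)$ is a stationary Markov chain on $[0,1]$. Given the chain, the noise is only assumed to be a martingale difference sequence with bounded conditional variance. Its law is unknown and may depend on time, on the state and on the past, so that $Y_i$ may be a single unbiased bit. Uniformly consistent estimation is then impossible. We construct a data-driven estimator and study it for almost every positive transition density, with respect to Gaussian priors of integer Sobolev index $a\geq3$ having a prescribed stationary density in $H^{a-1}$. For large $n$ its $L^2$ risk is at most $\exp(-c\sqrt{a\ln n})$, uniformly over the noise, which is faster than any power of $\ln n$. With one-bit observations, the risk of any estimator is eventually at least $\exp(-C\sqrt{a\ln n})$ for almost every transition density. The constants $c$ and $C$ are universal. Smooth functionals of the unknown emission law satisfy the same upper bound.
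\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the model
\begin{equation}\label{model}
Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
in which $(X_i)$ is an unobserved stationary Markov chain with transition density $\Pi$. When the errors are i.i.d., independent of the chain and of known law, Cl\'emen\c{c}on \cite{Cle} and Lacour \cite{Lac} estimate $\Pi$ by deconvolution. Lacour divides an estimator of the density $F$ of $(X_i,X_{i+1})$ by an estimator of the stationary density $f$. For Gaussian errors and finite smoothness her rate is a power of $\ln n$, as it is for independent variables \cite{CH,Fan} and for other weakly dependent sequences \cite{CDT}. In these works the dependence is a difficulty to be controlled. We ask whether the Markov property can instead replace the knowledge of the noise, and at what rate.

Three lines of work are close to this question. For i.i.d. additive errors of unknown law, Gassiat, Le Corff and Leh\'ericy \cite{GLL1} prove identifiability and consistency. In \cite{GLL2} they obtain logarithmic minimax rates for signals with dependent components. Both papers rely on the convolution structure. For errors that depend on the state, Hu and Schennach \cite{HS} and Hu and Shum \cite{HSh} prove identifiability from a fixed number of measurements. They require injectivity conditions which fail, for instance, when a continuous state is seen through a finite alphabet. Finally, much is known when the chain has finitely many states. Nonparametric emission laws can be estimated at minimax rates \cite{DGL}, and generic models are identified by long enough windows even when there are more states than symbols \cite{AMR,HGKD}. Quantitative results in that direction are given in \cite{HKZ,SKLV,BCPV}. To our knowledge, no rate of convergence has been established for a continuous state observed through an unknown channel that need be neither additive nor injective.

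Our aim is to obtain such a rate. We assume only that, given the chain, $(\varepsilon_i)$ is a martingale difference sequence with bounded conditional variance. Some chains must then be excluded: if the $X_i$ are i.i.d. and $Y_i$ is a Bernoulli variable with parameter $X_i$, the data reveal nothing but $\E X_1$. We show that such chains are exceptional. Fix a smooth positive density $f$ on $[0,1]$, and draw the dependence between $X_i$ and $X_{i+1}$ from a Gaussian measure of Sobolev index $a\geq3$, conditioned on $\Pi>0$. For almost every $\Pi$, a single explicit estimator has risk at most $\exp(-c\sqrt{a\ln n})$ for large $n$, whatever the noise. Against the worst noise this cannot be improved, apart from the value of $c$. In particular, a typical chain is recovered through Gaussian errors faster than any power of $\ln n$, by a method that does not know that the errors are Gaussian.

We keep the quotient form of Lacour's estimator. She replaces $t(X_i)$ by a function of $Y_i$ with the same conditional mean, computed from the law of the noise. We use multilinear polynomials in the $k$ preceding or the $k$ following observations, with $k$ of order $\sqrt{\ln n}$, and we learn their coefficients from the data. The conditional means of these polynomials given $X_i$ form two spaces of functions of dimension $2^k$. The main difficulty is that only the pairing between the two spaces can be observed, and not the norm on either of them. We overcome it by proving that this pairing degenerates no faster than a power of $2^{-k}$ whose exponent does not depend on $a$ (Proposition~\ref{infsup}).

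Section 2 gives the notations and assumptions, and Section 3 constructs the estimators. Upper and lower bounds are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

\section{Notations and Assumptions}

We write $\|\cdot\|_2$ for the $L^2$ norm on $[0,1]$ or $[0,1]^2$, $H^r$ for the Sobolev space of order $r$ on $[0,1]$, and $|\cdot|$ for Euclidean norms. With $\mu(dx)=f(x)dx$, we set $\mu(t)=\int t\,d\mu$ and $\langle u,v\rangle=\int uv\,d\mu$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\top$ denotes transposition. The letter $x$ also stands for the identity function and for multiplication by it.

\begin{description}
\item[A1] There is a filtration $(\mathcal F_i)_{i\geq0}$ such that the whole chain is $\mathcal F_0$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and
$$\E[\varepsilon_i\mid\mathcal F_{i-1}]=0,\qquad \E[\varepsilon_i^2\mid\mathcal F_{i-1}]\leq\sigma^2 .$$
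\item[A2] The chain is stationary with values in $[0,1]$. Its density $f$ is positive on $[0,1]$ and belongs to $H^\beta$, where $\beta\geq1$ is an integer.
\end{description}

We now define the measures with respect to which a chain is typical. Let $a$ be an integer with $a\geq3$ and $a\geq\beta+1$. Equip $\mathcal H=\{t\in H^a:\mu(t)=0\}$ with any Hilbert norm equivalent to that of $H^a$. Let $(\varphi_j)_{j\geq1}$ be an orthonormal basis of $\mathcal H$, and let $\G$ be the law of
$$G(x,y)=\sum_{j,l\geq1}\xi_{jl}\,\varphi_j(x)\varphi_l(y),\qquad \xi_{jl}\ \text{i.i.d. }\mathcal N(0,1).$$
This law does not depend on the basis. The embedding of $H^a$ in $H^{a-1}$ is Hilbert--Schmidt, so $G$ lies almost surely in $H^{a-1}\otimes H^{a-1}$, a space of mixed smoothness like those used in \cite{Lac}. In particular $G$ is continuous, and $\G(\min G>-1)>0$.

\begin{description}
\item[A3] $\Pi(x,y)=f(y)(1+G(x,y))$, with $\min G>-1$.
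\end{description}

Such a $\Pi$ is a transition density with stationary density $f$. From now on, \emph{almost every $\Pi$} means $\G$-almost every $G$ with $\min G>-1$. The statistician knows none of $f$, $\beta$, $a$, $\sigma$, the norm of $\mathcal H$ or the law of the noise.

The singular value decomposition of the embedding of $\mathcal H$ in $L^2(\mu)$ allows us to take $\varphi_j=s_je_j$. Here $e_0=1,e_1,e_2,\dots$ is an orthonormal basis of $L^2(\mu)$ and $s_j\asymp j^{-a}$, by the classical order of the widths of Sobolev balls. Put $s_0=1$ and $De_j=s_je_j$, so that $D$ is an isomorphism from $L^2(\mu)$ onto $H^a$. The norm $\|h\|_-=\|Dh\|$ is equivalent to the dual norm of $H^a$. Since $H^a$ is an algebra,
\begin{equation}\label{dual}
|\langle t,h\rangle|\leq C\|t\|_{H^a}\|h\|_-,\qquad \|th\|_-\leq C\|t\|_{H^a}\|h\|_- .
\end{equation}
The distances for $\|\cdot\|$ and $\|\cdot\|_-$ are $\dist$ and $\dist_-$. We set $S_N=\mathrm{Span}(e_0,\dots,e_N)$, and $h_{>N}$ is the component of $h$ orthogonal to $S_N$. Viewing $G$ as an integral operator on $L^2(\mu)$, the transition operator is $Pt=\mu(t)+Gt$. That of the reversed chain is $P^\top$.

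\section{Estimation procedure}

The procedure depends on one integer $k$, the number of lags, which is selected in Subsection 3.4. Throughout the paper,
$$m=2^k,\qquad d=\lceil m^{1/60}\rceil,\qquad \eta=1/(4d^2).$$

\subsection{Projection spaces}
We project on the Legendre polynomials $L_0,\dots,L_d$, orthonormal in $L^2[0,1]$. It is convenient to express them through the functions $r_z(x)=1/(z-x)$, because the equation $(z-x)r_z=1$ involves only the first power of $x$. For $1\leq\nu\leq d^2$, let
$$\theta_\nu=\frac1d+\frac{2\pi\mathrm i\nu}{d^2},\qquad z_\nu=\frac{1+\cosh\theta_\nu}2,\qquad \lambda_{j\nu}=\frac{L_j(z_\nu)\sinh\theta_\nu}{2d^2}.$$

\begin{lem}\label{quad}
For $x\in[0,1]$ we have $\eta\leq|z_\nu-x|\leq3$. For $j\leq d$,
$$\sum_\nu|\lambda_{j\nu}|\leq C\sqrt d,\qquad \Big\|L_j-\sum_\nu\lambda_{j\nu}r_{z_\nu}\Big\|_\infty\leq Ce^{-d/4}.$$
\end{lem}

\subsection{Estimation of $f$}
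For $\omega\in\{0,1\}^k$, define
$$\Y^\pm_{i,\omega}=\prod_{t=1}^kY_{i\pm t}^{\omega_t},\qquad v_\omega=Px^{\omega_1}Px^{\omega_2}\cdots Px^{\omega_k}1,$$
and define $u_\omega$ like $v_\omega$, with $P^\top$ in place of $P$. Thus $\Y_i^\pm\in\R^m$. With $\av$ denoting the average over $k<i<n-k$, let
$$\hat b^\pm=\av\,\Y_i^\pm,\qquad \hat A(z)=\av\,(z-Y_i)\Y_i^-(\Y_i^+)^\top,\qquad \hat B=\av\,\Y_i^-(\Y_{i+1}^+)^\top .$$
The expectations $b^\pm$, $A(z)$ and $B$ of these statistics do not depend on the noise.

\begin{lem}\label{moments}
Under A1--A3, we have $b^-_\omega=\mu(u_\omega)$, $b^+_\omega=\mu(v_\omega)$,
$$A(z)_{\omega\omega'}=\langle u_\omega,(z-x)v_{\omega'}\rangle,\qquad B_{\omega\omega'}=\langle u_\omega,Pv_{\omega'}\rangle .$$
If $|z|\leq3$ and $n\geq8k$, every entry of $\hat b^\pm$, $\hat A(z)$ and $\hat B$ has variance at most $Ck(1+\sigma^2)^{2k+2}/n$, where $C$ depends only on $\Pi$.
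\end{lem}

Hence, if $A(z)c=b^-$, the function $v=\sum c_\omega v_\omega$ satisfies $\langle u_\omega,(z-x)v-1\rangle=0$ for all $\omega$. It is a Petrov--Galerkin approximation of $r_z$ \cite{Bab}, comparable to the two-sided Krylov approximations of resolvents used in model reduction \cite{FF}. This suggests the vectors
$$\hat c_j^+=\sum_\nu\lambda_{j\nu}\hat A(z_\nu)^{-1}\hat b^-,\qquad \hat c_j^-=\sum_\nu\lambda_{j\nu}\big(\hat A(z_\nu)^{\top}\big)^{-1}\hat b^+ ,$$
which are real because the nodes are stable under conjugation. We use $\hat c_j^\pm\cdot\Y_i^\pm$ as substitutes for the unobserved $L_j(X_i)$, and we set
$$\hat f_k=\sum_{j\leq d}(\hat c_j^-\cdot\hat b^-)L_j .$$

\subsection{Estimation of the density $F$ of $(X_i,X_{i+1})$}
We take the substitute for $L_j(X_i)$ from the past and the one for $L_l(X_{i+1})$ from the future:
$$\hat F_k(x,y)=\sum_{j,l\leq d}(\hat c_j^-\cdot\hat B\hat c_l^+)L_j(x)L_l(y).$$

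\subsection{Estimation of $\Pi$}
Let $\hat k$ be the largest integer $1\leq k\leq\sqrt{\log_2n}$ for which all the matrices $\hat A(z_\nu)$ are invertible and
$$\max_\nu\|\hat A(z_\nu)^{-1}\|_\op\leq n^{1/8}.$$
If there is none, all our estimators are set to zero. Otherwise, writing $[\,\cdot\,]_s^t$ for truncation to the interval $[s,t]$, we define
$$\tilde f=\big[\hat f_{\hat k}\big]_{1/\ln n}^{\ln n},\qquad \tilde\Pi(x,y)=\bigg[\frac{\hat F_{\hat k}(x,y)}{\tilde f(x)}\bigg]_0^{\ln n}.$$
The computation takes $n^{1+o(1)}$ arithmetic operations.

The emission law is treated in the same way. Given a measurable $\phi:\R\to[-1,1]$, we estimate $g(x)=\E[\phi(Y_i)\mid X_i=x]$, with $k=\hat k$, by
$$\tilde g=\bigg[\frac1{\tilde f}\sum_{j\leq d}(\hat c_j^-\cdot\hat b^\phi)L_j\bigg]_{-1}^1,\qquad \hat b^\phi=\av\,\phi(Y_i)\Y_i^- .$$

\section{Results}

We begin with the upper bound. In the three theorems, the expectation is over the observations and $\Pi$ is fixed.

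\begin{thm}\label{upper}
Assume A2--A3. For almost every $\Pi$ and every $\sigma>0$, there is $n_0$ such that, for all $n\geq n_0$ and every noise satisfying A1,
$$\E\|\tilde\Pi-\Pi\|_2^2+\E\|\tilde f-f\|_2^2\leq\exp\bigg(-\frac{\beta}{200}\sqrt{\frac{\ln n}{a}}\bigg).$$
\end{thm}

Only the dependence has to be typical: $f$ is arbitrary under A2, and the noise may be chosen with knowledge of $\Pi$. There is also a perturbative reading. Let $G_0\in\mathcal H\otimes\mathcal H$ and $\tau>0$. By the Cameron--Martin theorem the law of $G_0+\tau G$ is equivalent to that of $\tau G$, which is one of our priors. So the bound holds almost surely after an arbitrarily small Gaussian perturbation of any such $G_0$, on the event that the perturbed density is positive.

\begin{thm}\label{emission}
Assume A2--A3. For almost every $\Pi$, every $\sigma>0$ and every $g\in H^a$, there is $n_0$ with the following property. If $n\geq n_0$, A1 holds and $\E[\phi(Y_i)\mid\mathcal F_{i-1}]=g(X_i)$ for all $i$, then $\E\|\tilde g-g\|_2^2$ satisfies the bound of Theorem~\ref{upper}.
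\end{thm}

For the lower bound we use the \emph{binary channel}: given the chain, the $Y_i$ are independent Bernoulli variables with parameters $X_i$. It satisfies A1 with $\sigma=1/2$.

\begin{thm}\label{lower}
Assume A2--A3 and consider the binary channel.
\begin{enumerate}
\item Let $(\check\Pi_n)$ be any sequence of estimators, possibly depending on $f$ and $\G$. For almost every $\Pi$ and all large $n$,
$$\E\|\check\Pi_n-\Pi\|_2^2\geq\exp\big(-9\sqrt{a\ln n}\big).$$
\item For each $k$, let $\Psi_k$ be any measurable function of the exact law of $(Y_1,\dots,Y_k)$, with values in $L^2([0,1]^2)$. For almost every $\Pi$ and all large $k$, $\|\Psi_k-\Pi\|_2^2\geq4^{-ak}$.
\end{enumerate}
\end{thm}

Taking $\beta=a-1\geq2a/3$ in Theorem~\ref{upper} gives the order of the optimal exponent, in both $n$ and $a$.

\begin{cor}
Assume A2--A3 with $\beta=a-1$, and let $\sigma\geq1/2$. For almost every $\Pi$ and all large $n$,
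$$e^{-9\sqrt{a\ln n}}\leq\sup\E\|\tilde\Pi-\Pi\|_2^2\leq e^{-\sqrt{a\ln n}/300},$$
the supremum being over all noises satisfying A1. The lower bound holds for any other sequence of estimators as well.
\end{cor}

By the second part of Theorem~\ref{lower}, the law of a window of length $o(\sqrt{\ln n})$ does not carry enough information for this accuracy. Our windows therefore have the right order of length. The first part is related to the result of Sharan et al. \cite{SKLV} that dense random finite-state models with a small alphabet need superpolynomially many observations.

The scope of these results is limited in several ways. They are asymptotic, and we have not determined the best constant in the exponent. They give no guarantee for a specified $\Pi$, nor for subfamilies of measure zero such as reversible chains. The state space is a known compact interval. Finally, optimality refers to the worst noise: for a known ordinary smooth noise, deconvolution gives polynomial rates \cite{Lac}.

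\section{Examples}

In each example the chain satisfies A2--A3, and the conclusions concern almost every $\Pi$.

\subsection{Additive and heteroscedastic errors}
Any centered i.i.d. noise with finite variance, independent of the chain, satisfies A1. Its characteristic function may decay arbitrarily fast, or vanish outside an interval. One can also take $\varepsilon_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent standard Gaussian variables, independent of the chain, and $\sigma_i\in[0,\sigma]$ is an unknown function of $i$, of the chain and of the past errors. If $\sigma_i=s(X_i)$ with $s\in H^a$, Theorem~\ref{emission} applied to $\phi=\cos$ estimates $\cos(x)e^{-s(x)^2/2}$, which determines $s$.

\subsection{Binary and count data}
Besides the binary channel, A1 covers observations that are conditionally independent and Poisson with means $X_i$. The binary case shows that a function of two real variables can be recovered from one bit per time step, although the law of $(Y_i,Y_{i+1})$ has only two free parameters.

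\subsection{Stochastic volatility model}
Let $Z_i=\Sigma_i^{1/2}\zeta_i$, where $\Sigma_i=\alpha_0+\alpha_1X_i$ with known $\alpha_0,\alpha_1>0$. In \cite{Lac} the innovations $\zeta_i$ are Gaussian and one deconvolves $\ln Z_i^2$. Here we take
$$Y_i=\frac{Z_i^2-\alpha_0}{\alpha_1}=X_i+\frac{\Sigma_i(\zeta_i^2-1)}{\alpha_1}.$$
Assumption A1 holds as soon as $\zeta_i$, given the volatility path and the earlier innovations, has second moment one and a bounded fourth moment. The innovations need be neither independent nor identically distributed.

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $k$ or $n$. Real spaces and operators are complexified when necessary. This does not affect the inequalities between Hilbert norms that we use.

\subsection{Proof of Lemma \ref{quad}}
Let $z(\theta)=(1+\cosh\theta)/2$. When $\mathrm{Re}\,\theta=t>0$, this point lies on the ellipse $|z|+|z-1|=\cosh t$. Its distance to $[0,1]$ is therefore at least $(\cosh t-1)/2\geq t^2/4$, which gives the first assertion. By Bernstein's lemma, $|L_j(z(\theta))|\leq\sqrt{2j+1}\,e^{jt}$, which gives the second.

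Fix $x\in[0,1]$. The function $\theta\mapsto L_j(z(\theta))\sinh\theta/(2(z(\theta)-x))$ is $2\pi\mathrm i$-periodic, holomorphic and bounded by $Cd^{5/2}$ on the strip $|\mathrm{Re}\,\theta-1/d|\leq1/(2d)$. On the central line its mean is $L_j(x)$, by Cauchy's formula, and its $p$-th Fourier coefficient is $O(d^{5/2}e^{-|p|/(2d)})$. Averaging over the $d^2$ nodes keeps only the frequencies $p\in d^2\mathbb Z$. The error is thus $O(d^{5/2}e^{-d/2})$. \qed

\subsection{Proof of Lemma \ref{moments}}
For $S\subset\{-k,\dots,k+1\}$, let $Y_i^S=\prod_{t\in S}Y_{i+t}$, and define $X_i^S$ likewise. Conditioning successively, starting from the last index, gives
$$\E[Y_i^S\mid\mathcal F_{i-k-1}]=X_i^S,\qquad \E[(Y_i^S)^2]\leq(1+\sigma^2)^{2k+2}.$$
The formulas for the expectations then follow from the Markov property. If $i'-i\geq2k+2$, we also get $\mathrm{Cov}(Y_i^S,Y_{i'}^S)=\mathrm{Cov}(X_i^S,X_{i'}^S)$. By A3, $\Pi(x,y)\geq\kappa f(y)$ for some $\kappa\in(0,1)$, so this covariance is at most $(1-\kappa)^{i'-i-2k-1}$ in absolute value. Summing the covariances gives the variance bound.

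Under the assumption of Theorem~\ref{emission}, the same argument shows that $\E\hat b^\phi_\omega=\langle u_\omega,g\rangle$, with the same variance bound. \qed

\subsection{Proof of Theorems \ref{upper} and \ref{emission}}
Define $V_0=W_0=\mathrm{Span}(1)$ and
$$W_k=V_{k-1}+xV_{k-1},\qquad V_k=PW_k .$$
Define $\tilde W_k$ and $U_k$ in the same way, with $P^\top$ in place of $P$. These four sequences are increasing, $V_k$ is spanned by the $v_\omega$, and $U_k$ is spanned by the $u_\omega$. Let $Q_k$ be the orthogonal projection of $L^2(\mu)$ on $U_k$, and put
$$\|h\|_{(k)}=\|h\|_-+m^{-a}\|h\| .$$

The next two propositions concern the Gaussian measure $\G$ and do not use the positivity of $\Pi$. Since $G^\top$ has the law of $G$, each statement has a \emph{mirror version} in which past and future are exchanged. Mirror objects carry a tilde.

\begin{prop}\label{geometry}
Almost surely there are functions $w_0=1,w_1,w_2,\dots$, orthonormal for $\|\cdot\|_-$, such that $(w_i)_{i<m}$ is a basis of $W_k$ for every $k$. The functions $\gamma_i=Pw_i$, $i\geq1$, are independent copies of $\sum_{j\geq1}\zeta_js_je_j$, with $\zeta_j$ i.i.d. $\mathcal N(0,1)$, and $(1,\gamma_1,\dots,\gamma_{m-1})$ is a basis of $V_k$. Let
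$$O_kh=\big(\mu(h),\,m^{-1/2}\langle\gamma_1,h\rangle,\dots,m^{-1/2}\langle\gamma_{m-1},h\rangle\big).$$
Almost surely, for all large $k$:
\begin{itemize}
\item[(a)] $c\|h\|_{(k)}\leq|O_kh|+m^{-a}\|h\|\leq C\|h\|_{(k)}$ for all $h\in L^2(\mu)$;
\item[(b)] $\|w\|\leq Cm^a\|w\|_-$ and $\|w_{>N}\|\leq C(m/N)^{a-1/2}\|w\|$ for all $w\in W_k$ and $N\geq m$;
\item[(c)] $\dist(v,V_{k-1})\leq Cm^a\,\dist_-((z-x)v,W_k)$ for all $v\in V_k$ and $z\in\mathbb C$;
\item[(d)] $\|\sum_\omega b_\omega v_\omega\|\geq2^{-ak^2-Ck}|b|$ for all $b\in\R^m$.
\end{itemize}
The constants in (a)--(c) are deterministic, while that in (d) may depend on $G$.
\end{prop}

By (a) and duality,
\begin{equation}\label{jackson}
\|h\|_-\leq Cm^{-a}\|h\|\ \text{ if }h\perp V_k,\qquad \dist(t,V_k)\leq Cm^{-a}\|t\|_{H^a},
\end{equation}
and the same holds for $U_k$.

\begin{prop}\label{infsup}
Almost surely, for all large $k$, all $\nu\leq d^2$ and all complex $v\in V_k$,
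$$\|v\|\leq Cm^{4.8}\eta^{-4}\,\|Q_k(z_\nu-x)v\| .$$
\end{prop}

We need one more almost sure property. Let $t_j=\min(1,m^as_j)$, so that $\sum t_j^2\leq Cm$ and $s_j=t_j\max(s_j,m^{-a})$. By the Cauchy--Schwarz inequality,
$$\|Gh\|^2\leq\|h\|_{(k)}^2\sum_{j,l}\xi_{jl}^2s_j^2t_l^2,\qquad |\langle h',Gh\rangle|^2\leq\|h'\|_{(k)}^2\|h\|_{(k)}^2\sum_{j,l}\xi_{jl}^2t_j^2t_l^2 .$$
Markov's inequality and the Borel--Cantelli lemma then give, for large $k$,
\begin{equation}\label{Pbound}
\begin{gathered}
\|Ph\|+\|P^\top h\|\leq Cm^{0.6}\|h\|_{(k)},\\
|\langle h',Ph\rangle|\leq Cm^{1.2}\|h'\|_{(k)}\|h\|_{(k)}.
\end{gathered}
\end{equation}
We now fix $G\in H^{a-1}\otimes H^{a-1}$ satisfying A3, \eqref{Pbound}, both propositions and their mirror versions.

\medskip\noindent\emph{Approximation error.}
Let $k$ be large and $z=z_\nu$. Proposition~\ref{infsup}, together with (d) and its mirror version, shows that $A(z)$ is invertible and that
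\begin{equation}\label{Ainv}
\|A(z)^{-1}\|_\op\leq2^{2ak^2+Ck}.
\end{equation}
Let $r\in V_k$ have coefficients $A(z)^{-1}b^-$ on the $v_\omega$, and let $e=r_z-r$. Then $(z-x)e\perp U_k$. If $v$ is the orthogonal projection of $r_z$ on $V_k$, we have $Q_k(z-x)(v-r)=Q_k(z-x)(v-r_z)$. Since $\|r_z\|_{H^a}\leq C\eta^{-a-1}$, Proposition~\ref{infsup} and \eqref{jackson} yield
$$\|e\|\leq Cm^{4.8-a}\eta^{-a-5}.$$
Writing $e=r_z\cdot(z-x)e$, and using \eqref{dual} and then \eqref{jackson} for $U_k$, we get $\|e\|_-\leq C\eta^{-a-1}m^{-a}\|e\|$. Hence $\|e\|_{(k)}\leq Cm^{4.8-2a}\eta^{-2a-6}$.

Define $c_j^\pm$ like $\hat c_j^\pm$, but from $A$ and $b^\pm$. Put $\ell_j^+=\sum_\omega c^+_{j,\omega}v_\omega$ and $\ell_j^-=\sum_\omega c^-_{j,\omega}u_\omega$. Lemma~\ref{quad}, the last bound and its mirror version give
\begin{equation}\label{proxy}
m^{0.6}\|\ell_j^\pm-L_j\|_{(k)}\leq Cd^{4a+13}m^{5.4-2a}+Cm^{0.6}e^{-d/4}\leq Cd^{-3a}.
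\end{equation}
Here we used $a\geq3$, which implies $4a+13\leq9a$ and $m^{5.4-2a}\leq m^{-a/5}\leq Cd^{-12a}$. By \eqref{Pbound} and \eqref{dual}, it follows that for $j,l\leq d$
\begin{equation}\label{coef}
|\langle\ell_j^-,P\ell_l^+\rangle-\langle L_j,PL_l\rangle|+|\langle\ell_j^--L_j,g\rangle|\leq Cd^{-3a}.
\end{equation}
The numbers $\langle L_j,PL_l\rangle$ and $\langle L_j,g\rangle$ are the Legendre coefficients of $F$ and $gf$. The estimation of $f$ is the case $\phi=g=1$.

\medskip\noindent\emph{Stochastic error.}
For $k\leq\sqrt{\log_2n}$, every quantity of the form $C^k$ is $n^{o(1)}$. Let $\Omega_n$ be the event that, for all such $k$ and all $\nu$, the statistics $\hat b^\pm$, $\hat A(z_\nu)$ and $\hat B$ (and $\hat b^\phi$, for Theorem~\ref{emission}) are within $n^{-1/3}$ of their expectations in Euclidean norm. By Lemma~\ref{moments}, $\Pb(\Omega_n^c)\leq n^{-1/3+o(1)}$, uniformly over the noise.

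Let $k_n=\lfloor\sqrt{\log_2n/(20a)}\rfloor$. For $k=k_n$, the bound \eqref{Ainv} is at most $n^{1/10+o(1)}$. So $\hat k\geq k_n$ on $\Omega_n$ when $n$ is large. We work on $\Omega_n$ with $k=\hat k$. Then $\|A(z_\nu)^{-1}\|_\op\leq2n^{1/8}$, and the identity
$$\hat A^{-1}\hat b-A^{-1}b=\hat A^{-1}(\hat b-b)+\hat A^{-1}(A-\hat A)A^{-1}b$$
gives $|\hat c_j^\pm-c_j^\pm|\leq n^{-1/12+o(1)}$. Moreover $|\hat c_j^\pm|\leq n^{1/8+o(1)}$.

Define $\hat\ell_j^\pm$ like $\ell_j^\pm$, with coefficients $\hat c_j^\pm$. As $|u_\omega|,|v_\omega|\leq1$, we have $\|\hat\ell_j^\pm-\ell_j^\pm\|\leq n^{-1/12+o(1)}$, while $\|\ell_j^\pm\|\leq Cm^a=n^{o(1)}$ by \eqref{proxy}. Therefore
$$\hat c_j^-\cdot\hat B\hat c_l^+=\langle\hat\ell_j^-,P\hat\ell_l^+\rangle+\hat c_j^-\cdot(\hat B-B)\hat c_l^+=\langle\ell_j^-,P\ell_l^+\rangle+O(n^{-1/12+o(1)}).$$
In the same way, $\hat c_j^-\cdot\hat b^\phi=\langle\ell_j^-,g\rangle+O(n^{-1/12+o(1)})$.

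\medskip\noindent\emph{Conclusion.}
We have $F\in H^\beta\otimes H^\beta$ and $f,gf\in H^\beta$, so the squared errors of their Legendre projections are $O(d^{-2\beta})$ \cite{CQ}. With \eqref{coef}, we obtain on $\Omega_n$
$$\|\hat F_{\hat k}-F\|_2^2+\|\hat f_{\hat k}-f\|_2^2\leq Cd^{-2\beta}+Cd^{2-6a}+n^{-1/6+o(1)}\leq C2^{-\beta k_n/30}.$$
The numerator of $\tilde g$ estimates $gf$ with the same bound. For large $n$, $f$ and $\Pi$ take their values in the truncation intervals, and so
$$|\tilde\Pi-\Pi|\leq\ln n\,\big(|\hat F_{\hat k}-F|+\|\Pi\|_\infty|\hat f_{\hat k}-f|\big),$$
and similarly for $\tilde g$. Outside $\Omega_n$ the losses are at most $C(\ln n)^2$. Each risk is thus bounded by
$$C(\ln n)^2\big(2^{-\beta k_n/30}+n^{-1/3+o(1)}\big).$$
Both theorems follow, because $\sqrt{(\ln2)/20}\,/30>1/200$. \qed

\subsection{Proof of Proposition \ref{geometry}}
Suppose that $(w_i)_{i<m/2}$ is constructed and that $(\gamma_i)_{1\leq i<m/2}$ has the stated law. By Lemma~\ref{free}, the $m$ functions $1,x,\gamma_i,x\gamma_i$ that span $W_k$ are almost surely linearly independent. The Gram--Schmidt process for $\|\cdot\|_-$ then produces $(w_i)_{m/2\leq i<m}$ as measurable functions of $(\gamma_i)_{i<m/2}$. They are centered, being orthogonal to $w_0$. By Lemma~\ref{explore}, their images $\gamma_i=Gw_i$ are independent of each other and of the previous ones, and have the stated law. This proves the first assertions. The failure probabilities below are summable in $k$, so the Borel--Cantelli lemma applies.

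\medskip\noindent(a) This is the usual estimate for Gaussian sketches, as in \cite{HMT,HKNPU}. Write $\langle\gamma_i,h\rangle=\sum_{j\geq1}\zeta_{ij}s_j\langle e_j,h\rangle$ and let $N=m/4$. By Lemma~\ref{gauss}(1), the following holds with probability at least $1-Ce^{-cm}$. The singular values of $(\zeta_{ij})_{1\leq i<m,\,1\leq j\leq N}$ lie in $[c\sqrt m,C\sqrt m]$, and the terms $j>N$ contribute a vector of norm at most $Cm^{1/2-a}\|h\|$. Since $\|h_{>N}\|_-\leq Cm^{-a}\|h\|$, this gives (a).

\medskip\noindent(b) Write $w=\alpha+\alpha'x+\sum_{1\leq i<m/2}(b_i+b_i'x)\gamma_i$ and $\rho=|(b,b')|$. Lemma~\ref{free} with $E=S_m+\mathrm{Span}(x)$ gives
$$\rho\leq Cm^{2a-1/2}\,\dist_-(w,E)\leq Cm^{2a-1/2}\min(\|w\|_-,m^{-a}\|w\|).$$
It also gives $|(\alpha,\alpha')|\leq C\|\alpha+\alpha'x\|_-\leq C\|w\|_-+C\sqrt m\,\rho$, and then, for $N\geq m$,
$$\|w_{>N}\|\leq CN^{-a}|\alpha'|+CN^{1/2-a}\rho\leq CN^{-a}\|w\|_-+CN^{1/2-a}\rho .$$
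The second inequality of (b) follows. The first follows by taking $N=m$, since $\|w-w_{>m}\|\leq Cm^a\|w\|_-$. We have also shown that
\begin{equation}\label{coordinates}
|(\alpha,\alpha',b,b')|\leq Cm^{2a}\|w\|_- .
\end{equation}

\medskip\noindent(c) Write $v=v_0+v_1$, with $v_0\in V_{k-1}$ and $v_1=\sum_{m/2\leq i<m}b_i\gamma_i$. We have $(z-x)v_0\in W_k$, and the $\gamma_i$ occurring in $v_1$ are independent of $W_k$. Lemma~\ref{free} with $E=W_k$ gives
$$\dist_-((z-x)v,W_k)\geq cm^{1/2-2a}|b| .$$
If $h\perp V_{k-1}$, then (a) at levels $k-1$ and $k$ gives $|O_kh|\leq Cm^{-a}\|h\|$, and hence $|\langle v_1,h\rangle|\leq Cm^{1/2-a}|b|\,\|h\|$. Thus $\dist(v,V_{k-1})\leq Cm^{1/2-a}|b|$, which proves (c).

\medskip\noindent(d) By linear independence, \eqref{coordinates} holds for every $k\geq1$ if $C$ is allowed to depend on $G$. For $v\in V_k$, let $|v|_*$ be the Euclidean norm of its coordinates on $(1,\gamma_1,\gamma_2,\dots)$. Then $|Pw|_*=\|w\|_-$ for $w\in W_k$. Put $R_kb=\sum b_\omega v_\omega$, and split $b$ into $b^0$ and $b^1$ according to $\omega_1$. We have $R_kb=P(R_{k-1}b^0+xR_{k-1}b^1)$, so \eqref{coordinates} gives
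$$|R_kb|_*\geq c\,2^{-2ak}\big(|R_{k-1}b^0|_*^2+|R_{k-1}b^1|_*^2\big)^{1/2}.$$
By induction, $|R_kb|_*\geq c^k2^{-ak(k+1)}|b|$. Finally, \eqref{coordinates} at level $k+1$ gives $\|v\|\geq c\|v\|_-\geq cm^{-2a}|v|_*$ for $v\in V_k$. \qed

\subsection{Proof of Proposition \ref{infsup}}
Each of $U_k$ and $V_k$ is spanned by $1$ and independent Gaussian functions, but the two spaces are built from the same kernel. Their pairing therefore has to be examined level by level, and we cannot afford to lose a power of $m$ at each level. We show that all levels except the last two cost only a constant factor in total.

We use (a)--(c) of Proposition~\ref{geometry} and their mirror versions. In particular $\tilde O_k$ is built from the functions $\tilde\gamma_i=G^\top\tilde w_i$, which together with $1$ span $U_k$. All constants are deterministic. Let $T$ be multiplication by $z_\nu-x$, so that $\eta\|v\|\leq\|Tv\|\leq3\|v\|$, and let $\Lambda=m^{1.6}$.

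We start with two remarks. First, for a fixed integer $r$,
\begin{equation}\label{high}
|\tilde O_kh|\leq C_r\,m^{-a}\|Q_kh\|\qquad\text{if }h\perp U_{k-r}.
\end{equation}
Indeed $\tilde O_kh=\tilde O_kQ_kh$ and $Q_kh\perp U_{k-r}$, so (a) and \eqref{jackson} apply.

Second, let $E$ be a subspace, $j\leq k$ and $\alpha,\alpha'\geq1$. Suppose that $Q_j:E\to U_j$ has a right inverse of norm at most $\alpha$, and that $\|h\|\leq\alpha'\|Q_kh\|$ on $E\cap U_j^\perp$. Then
\begin{equation}\label{glue}
\|h\|\leq3\alpha\alpha'\|Q_kh\|\qquad\text{for all }h\in E.
\end{equation}
To see this, subtract from $h$ an element $h_1\in E$ with $Q_jh_1=Q_jh$ and $\|h_1\|\leq\alpha\|Q_kh\|$.

\medskip\noindent\emph{Step 1: the early levels.}
Let $w\in W_{k-s}$, with $s$ a fixed even integer. By (a) and (b),
$$\|w\|_-\leq C|\tilde O_kw|+C2^{-sa}\|w\|_- .$$
By (b) and \eqref{jackson}, with $N=2^{-s/2}m$,
$$\dist(w,U_k)\leq\|w_{>N}\|+C(N/m)^a\|w\|\leq C2^{-s(a-1/2)/2}\|w\| .$$
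The constants do not depend on $s$. We can therefore fix $s\geq2$ so that, for large $k$,
\begin{equation}\label{early}
|\tilde O_kw|\geq c\|w\|_-,\qquad\|Q_kw\|\geq\tfrac12\|w\|\qquad(w\in W_{k-s}).
\end{equation}
Also, by (a) and (b), $|\tilde O_kw|\leq C_0\|w\|_-$ for all $w\in W_k$.

\medskip\noindent\emph{Step 2: the intermediate levels.}
We claim that almost surely, for large $k$,
\begin{equation}\label{middle}
|\tilde O_kw|\geq c\|w\|_-\qquad(w\in W_{k-1}).
\end{equation}
It suffices to treat real $w$. Suppose that the bound holds on $W_j$ with a constant $\kappa$, where $k-s\leq j\leq k-2$. Let $\delta=\kappa/(2\kappa+2C_0)$, and let $w\in W_{j+1}$ with $\|w\|_-=1$. If $\dist_-(w,W_j)\leq\delta$, then $|\tilde O_kw|\geq\kappa(1-\delta)-C_0\delta=\kappa/2$.

The remaining unit vectors contain an $(\epsilon/C_0)$-net with at most $(3C_0/\epsilon)^{m/2}$ points, because $\dim W_{j+1}\leq m/2$. This net can be chosen as a function of the restriction of $G$ to $W_j$. Reveal that restriction first, and then $\tilde\gamma_1,\dots,\tilde\gamma_{m-1}$ in order. By Lemma~\ref{explore}, for $w$ in the net, each $\langle\tilde\gamma_i,w\rangle$ is conditionally Gaussian with variance $\dist_-(w,W_j)^2\geq\delta^2$. The joint density of these $m-1$ variables is thus at most $(2\pi\delta^2)^{-(m-1)/2}$. Lemma~\ref{gauss}(2) bounds the probability that $|\tilde O_kw|\leq2\epsilon$ at some point of the net by
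$$(3C_0/\epsilon)^{m/2}(6\epsilon/\delta)^{m-1}.$$
This is at most $2^{-m}$ if $\epsilon$ is a small enough constant and $m\geq4$. Outside this event the bound holds on $W_{j+1}$ with the constant $\min(\kappa/2,\epsilon)$. Starting from \eqref{early}, we reach \eqref{middle} in $s-1$ steps.

\medskip\noindent\emph{Step 3: the space $TV_{k-1}$.}
Reveal $G$ on $W_{k-1}$ and $G^\top$ on $\tilde W_{k-1}$. This determines the space $TV_{k-1}\subset W_k$, of dimension $m/2$, and the $m/2$ functions $\tilde w_i$ with $m/2\leq i<m$. We apply Lemma~\ref{explore}, and Lemma~\ref{square} with $t=m^{1.1}$. Outside an event of probability at most $2m^{-0.1}$,
$$\dist_-(h,W_{k-1})\leq\Lambda|\tilde O_kh|\qquad(h\in TV_{k-1}).$$
There are only $d^2\leq4m^{1/30}$ nodes, so almost surely this holds for all large $k$ and all $\nu$.

Write $h=h_0+h_1$, with $h_0\in W_{k-1}$, $h_1\in W_k$ and $\|h_1\|_-\leq\Lambda|\tilde O_kh|$. By \eqref{middle}, $\|h_0\|_-\leq C|\tilde O_kh|+C\|h_1\|_-$. With (b), we get $\|h\|\leq Cm^a\Lambda|\tilde O_kh|$. By \eqref{high}, it follows that $\|h\|\leq C\Lambda\|Q_kh\|$ when $h\in TV_{k-1}$ is orthogonal to $U_{k-s-2}$.

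For $u\in U_{k-s-2}$ we have $Tu\in\tilde W_{k-1-s}$. The mirror version of \eqref{early} at level $k-1$ gives
$$\sup\{|\langle u,Tv\rangle|:v\in V_{k-1},\ \|v\|=1\}\geq\eta\|u\|/2 .$$
By duality, $Q_{k-s-2}:TV_{k-1}\to U_{k-s-2}$ has a right inverse of norm at most $6/\eta$. Hence \eqref{glue} yields
\begin{equation}\label{rect}
\|h\|\leq C\Lambda\eta^{-1}\|Q_kh\|\qquad(h\in TV_{k-1}).
\end{equation}

\medskip\noindent\emph{Step 4: the space $TV_k$.}
By the mirror version of \eqref{rect} and the same duality, $Q_{k-1}:TV_k\to U_{k-1}$ has a right inverse of norm at most $C\Lambda\eta^{-2}$. In particular its kernel $Z=TV_k\cap U_{k-1}^\perp$ has dimension $m/2$.

The space $Z$ and the functions $\tilde w_i$, $m/2\leq i<m$, are determined by $G$ on $W_k$ and $G^\top$ on $\tilde W_{k-1}$. We condition on these restrictions and apply Lemmas~\ref{explore} and~\ref{square} as in Step 3, on the event $\dim Z=m/2$. Almost surely, for large $k$ and all $\nu$,
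$$\dist_-(h,W_k)\leq\Lambda|\tilde O_kh|\leq C\Lambda m^{-a}\|Q_kh\|\qquad(h\in Z),$$
where the second inequality is \eqref{high}. By (c), we can write $h=h_0+h_1$ with $h_0\in TV_{k-1}$ and $\|h_1\|\leq C\Lambda\|Q_kh\|$. Applying \eqref{rect} to $h_0$ gives $\|h\|\leq C\Lambda^2\eta^{-1}\|Q_kh\|$ on $Z$. By \eqref{glue}, $\|h\|\leq C\Lambda^3\eta^{-3}\|Q_kh\|$ on all of $TV_k$. Since $\Lambda^3=m^{4.8}$ and $\|v\|\leq\|Tv\|/\eta$, the proposition is proved. \qed

\subsection{Proof of Theorem \ref{lower}}
In this subsection $k$ is no longer tied to our estimator. Let
$$k=\Big\lceil3\sqrt{\ln n/(2a\ln3)}\,\Big\rceil,\qquad M=3^k,\qquad J=2\cdot9^k .$$
Define $E_0=S_M$ and $E_{j+1}=E_j+PE_j+xPE_j$, so that $\dim E_k\leq J$. Draw $G$ from $\G$ and reveal it successively on $E_0,\dots,E_k$. Let $G'$ be a conditionally independent copy of $G$, given what has been revealed. Then $G=G'$ on $E_k$.

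\medskip\noindent\emph{The two kernels are far apart.}
Let $\pi$ be the projection on $E_k$ that is orthogonal for $\|\cdot\|_-$. By Lemma~\ref{explore}, $(G-G')^\top e_1$ is conditionally a centered Gaussian vector, whose variance in the direction $h$ is $2s_1^2\|D(1-\pi)h\|^2$. The operator $D(1-\pi)$ differs from $D$ by an operator of rank at most $J$, so its $J$-th singular value is at least $cJ^{-a}$. By Lemma~\ref{gauss}(2), with probability at least $1-2^{-J}$,
\begin{equation}\label{far}
\|G-G'\|_\HS^2\geq cJ^{1-2a}.
\end{equation}

\medskip\noindent\emph{The two laws are close.}
Let $\tau$ be the Hilbert--Schmidt norm of the restriction of $G$ to $S_M^\perp$. We have $\E\tau^2\leq CM^{1-2a}$, and $\tau$ is a $CM^{-a}$-Lipschitz function of $(\xi_{jl})$. Also $\|G\|_\infty$ has Gaussian tails. Hence, outside an event of probability $O(n^{-4})$, we have \eqref{far} together with
\begin{equation}\label{good}
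2\tau\leq M^{-2a/3},\qquad\|1+G\|_\infty\leq n .
\end{equation}

Suppose that \eqref{good} holds and that both $G$ and $G'$ satisfy A3. Let $p$ and $p'$ be the corresponding laws on $\{0,1\}^n$. Put $q_1=x$ and $q_0=1-x$. For $y\in\{0,1\}^n$, set $\psi_{n+1}=1$ and $\psi_t=q_{y_t}P\psi_{t+1}$, so that $p(y)=\mu(\psi_1)$. Replacing $P$ by $P'$ one factor at a time gives
$$p(y)-p'(y)=\sum_{t=2}^n\mu\big(q_{y_1}P'q_{y_2}\cdots P'q_{y_{t-1}}(P-P')\psi_t\big).$$
We take absolute values and sum over $y_1,\dots,y_{t-1}$, using that $P'$ is positive and preserves $\mu$. Since $P-P'$ vanishes on $E_k$ and has norm at most $2$,
$$\sum_y|p(y)-p'(y)|\leq2\sum_{t=2}^n\ \sum_{y_t,\dots,y_n}\dist(\psi_t,E_k).$$
The component of $\psi_{t+1}$ orthogonal to $E_j$ is orthogonal to $S_M$. Therefore $\dist(\psi_t,E_{j+1})\leq\tau\,\dist(\psi_{t+1},E_j)$. So $\dist(\psi_t,E_k)$ vanishes if $t+k>n$, and is otherwise at most
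$$\tau^k\|\psi_{t+k}\|\leq\tau^k\|1+G\|_\infty\,\mu(\psi_{t+k+1}).$$
The numbers $\mu(\psi_{t+k+1})$ add up to one over $y_{t+k+1},\dots,y_n$. Consequently
$$\sum_y|p(y)-p'(y)|\leq4n\|1+G\|_\infty(2\tau)^k\leq4n^2M^{-2ak/3}\leq4/n .$$

\medskip\noindent\emph{Conclusion.}
If \eqref{far} holds too, the risks of $\check\Pi_n$ at $\Pi$ and $\Pi'$ add up to at least
$$\tfrac12\|\Pi-\Pi'\|_2^2\sum_y\min(p(y),p'(y))\geq cJ^{1-2a}.$$
For large $n$ this exceeds $2\exp(-9\sqrt{a\ln n})$, because $2a\ln J=12\sqrt{(\ln3)/2}\,\sqrt{a\ln n}+O(1)$ and $12\sqrt{(\ln3)/2}<9$.

Let $\mathcal B_n$ be the set of kernels satisfying A3 at which the risk of $\check\Pi_n$ is less than $\exp(-9\sqrt{a\ln n})$. By conditional independence and Jensen's inequality,
$$\G(\mathcal B_n)^2\leq\Pb(G\in\mathcal B_n,\ G'\in\mathcal B_n)=O(n^{-4}).$$
The Borel--Cantelli lemma gives the first assertion.

For the second, let $k$ be arbitrary and $m=2^k$. The law of $(Y_1,\dots,Y_k)$ is determined by the numbers $\mu(v_\omega)$, hence by the restriction of $G$ to $W_k$. Given this restriction, $G^\top e_1$ is Gaussian, and as above its covariance has $m$ eigenvalues larger than $cm^{-2a}$. Let $\check G(x,y)=\Psi_k(x,y)/f(y)-1$, with $\Psi_k=0$ if the numbers $\mu(v_\omega)$ do not define a law. Lemma~\ref{gauss}(2) gives
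$$\|\Psi_k-\Pi\|_2^2\geq c\|(\check G-G)^\top e_1\|^2\geq cm^{1-2a}$$
outside an event of probability $2^{-m}$. We conclude by the Borel--Cantelli lemma again. \qed

\subsection{Technical Lemmas}

The first lemma is the Gaussian conditioning device of Bolthausen \cite{Bol}; see also \cite{BM}.

\begin{lem}\label{explore}
Reveal successively finitely many functions $Gw$ or $G^\top w$, each $w$ being a measurable function of the previous answers. Let $W$ (respectively $\tilde W$) be spanned by $1$ and the functions to which $G$ (respectively $G^\top$) was applied. Let $\pi$ and $\tilde\pi$ be the projections on these spaces that are orthogonal for $\|\cdot\|_-$. Given the answers, $G-(1-\tilde\pi)^\top G(1-\pi)$ is known, and $(1-\tilde\pi)^\top G(1-\pi)$ has the law of $(1-\tilde\pi)^\top G^\circ(1-\pi)$, where $G^\circ$ is an independent copy of $G$.

In particular, let $\tilde w_1,\dots,\tilde w_p$ be functions of the answers which are orthonormal and orthogonal to $\tilde W$ for $\|\cdot\|_-$. Then, in conditional law and jointly in $i$ and $h$,
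$$\langle G^\top\tilde w_i,h\rangle=\langle\tilde w_i,G\pi h\rangle+\zeta_i(D(1-\pi)h),$$
where the $\zeta_i$ are independent isonormal Gaussian processes on $L^2(\mu)$. The same holds with $G$ and $G^\top$ exchanged.
\end{lem}

\emph{Proof.} Both $G$ and $G^\top$ vanish on constants. For centered functions,
$$\mathrm{Cov}(\langle u,Gw\rangle,\langle u',Gw'\rangle)=\langle Du,Du'\rangle\langle Dw,Dw'\rangle .$$
When the spaces are deterministic, $(1-\tilde\pi)^\top G(1-\pi)$ is therefore uncorrelated with $G\pi$ and $\tilde\pi^\top G$, and hence independent of them. In general we argue by induction. Given the previous answers, the next function $w$ is deterministic, and we apply the deterministic case to $G^\circ$. The last formula follows from the same covariance identity. \qed

\begin{lem}\label{gauss}
\begin{enumerate}
\item Let $\Theta$ be a matrix with $p$ columns and i.i.d. $\mathcal N(0,1)$ entries, and let $K$ be a Hilbert--Schmidt operator. With probability at least $1-e^{-t^2/2}$,
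$$\|K\Theta\|_\op\leq\|K\|_\HS+\|K\|_\op(\sqrt p+t).$$
If $\Theta$ has $q\geq p$ rows, its smallest singular value is at least $\sqrt q-\sqrt p-t$, with probability at least $1-e^{-t^2/2}$.
\item A random vector of $\R^p$ with density at most $(2\pi\delta^2)^{-p/2}$ falls in a given ball of radius $\epsilon\delta\sqrt p$ with probability at most $(2\epsilon)^p$. The same bound holds for a Gaussian vector in a Hilbert space whose covariance has $p$ eigenvalues at least $\delta^2$.
\end{enumerate}
\end{lem}

The first part is classical, see \cite{DS} and \cite[Section 10]{HMT}. It extends to infinitely many rows by truncation. The second holds because the unit ball of $\R^p$ has volume at most $(2\pi e/p)^{p/2}$.

The next lemma is a variant of an estimate of Sankar, Spielman and Teng \cite{SST}.

\begin{lem}\label{square}
Let $Z$ be a complex vector space of dimension $p$, let $\kappa_1,\dots,\kappa_p$ be linear forms on $Z$, and let $L$ be a linear map from $Z$ to the complexification of a real Hilbert space. Let $\zeta_1,\dots,\zeta_p$ be independent isonormal processes on that space, and set $(Kh)_i=\kappa_i(h)+\zeta_i(Lh)$. With probability at least $1-4p/t$, we have $\|Lh\|\leq t|Kh|$ for all $h\in Z$.
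\end{lem}

\emph{Proof.} Suppose first that $L$ is injective, and give $Z$ the norm $\|Lh\|$. For a fixed unit vector $h$, the real or the imaginary part of $(Kh)_i$ has variance at least $1/2$. Thus $\Pb(|(Kh)_i|\leq\epsilon)\leq2\epsilon$. Adding the rows one at a time shows that $K$ is almost surely invertible.

Let $h_i$ be a unit vector annihilated by all rows but the $i$-th, chosen as a function of those rows. The $i$-th column of $K^{-1}$ is $h_i/(Kh_i)_i$. Therefore
$$\Pb(\|K^{-1}\|_\HS>t)\leq\sum_{i=1}^p\E\min\big(1,t^{-2}|(Kh_i)_i|^{-2}\big)\leq p\int_0^1\frac{2\,dy}{t\sqrt y}=\frac{4p}t .$$

In general, replace $L$ by $(L,L'/j)$, where $L'$ is an injection of $Z$ into an auxiliary space. By Fatou's lemma, the resulting inequality holds for infinitely many $j$ with probability at least $1-4p/t$. Letting $j\to\infty$ completes the proof. \qed

\begin{lem}\label{free}
Let $\gamma_1,\dots,\gamma_p$ be independent copies of $\sum_{j\geq1}\zeta_js_je_j$, let $m\geq p$, and let $E\subset L^2(\mu)$ be a fixed subspace of dimension at most $2m$. With probability at least $1-Ce^{-m}$, every function $w=\sum_i(b_i+b_i'x)\gamma_i$ satisfies, with $\rho=|(b,b')|$,
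$$\|w\|\leq C\sqrt m\,\rho,\qquad\|w_{>N}\|\leq CN^{1/2-a}\rho\quad(N\geq m),$$
$$\dist_-(w,E)\geq cm^{1/2-2a}\rho .$$
In particular, letting $m\to\infty$, the functions $1,x,\gamma_i,x\gamma_i$ are almost surely linearly independent.
\end{lem}

\emph{Proof.} Multiplication by $x$ is bounded on $H^a$, so $xD=DK$ with $K$ bounded. Hence the maps $h\mapsto(Dh)_{>N}$ and $h\mapsto(xDh)_{>N}$ have operator norm $O(N^{-a})$ and Hilbert--Schmidt norm $O(N^{1/2-a})$. The two upper bounds follow from Lemma~\ref{gauss}(1), with $t=\sqrt{2m}$ and $t=\sqrt{2N}$.

For the lower bound, enlarge $E$ so that $S_m\subset E$ and $\dim E\leq4m$. On the event just obtained,
\begin{equation}\label{lip}
\dist_-(w,E)\leq\|w_{>m}\|_-\leq C_1m^{1/2-2a}\rho .
\end{equation}
Fix $(b,b')$ with $\rho=1$. By rotation invariance of $(\gamma_i)$, we may assume that $\ell(x)=b_1+b_1'x$ satisfies $b_1^2+b_1'^2\geq1/2$. Then $\ell$ has constant sign and $|\ell|\geq c$ on one of the intervals $[0,1/4]$ and $[3/4,1]$.

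Place $7m+1$ disjoint translates of a rescaled smooth bump in that interval. Their centered linear combinations $t$ form a space of dimension at least $7m$, on which $\|t\|_{H^a}\leq Cm^a\|t\|$. For $h=D^{-1}t$, which is centered,
$$\|h\|\,\|D\ell Dh\|\geq|\langle t,\ell t\rangle|\geq c\|t\|^2\geq cm^{-2a}\|h\|^2 .$$
So $D\ell D$, restricted to centered functions, has $7m$ singular values at least $cm^{-2a}$. After projecting orthogonally to $DE$, at least $3m$ singular values of this size remain. Conditioning on $\gamma_2,\dots,\gamma_p$ and using Lemma~\ref{gauss}(2), we get
$$\Pb\big(\dist_-(w,E)\leq2\epsilon m^{1/2-2a}\big)\leq(C\epsilon)^{3m}.$$
The unit sphere of $\R^{2p}$ has an $(\epsilon/C_1)$-net with at most $(3C_1/\epsilon)^{2m}$ points. For a small constant $\epsilon$, the union bound over this net is at most $e^{-m}$. Inequality \eqref{lip} extends the lower bound from the net to the whole sphere. \qed

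\end{document}
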